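\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\Omin}{\mathcal O_{\min}}
\newcommand{\Qdet}{Q^{\rm det}}
\newcommand{\Qrand}{Q^{\rm rand}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\ans}{\operatorname{ans}}

\title{A Quadratic Deterministic--Randomized Gap in Exact-ERM Complexity\\ for Thresholds on an Unknown Order,\\ and the Value of Repeated Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li (2026) separated deterministic from randomized transductive online learning of thresholds on an unknown order of $T$ instances, for an oracle that rejects non-realizable samples. Repeating an example does not change what that oracle may answer. We ask what repetition is worth when the oracle is an exact empirical risk minimizer, and whether it can replace randomness. We determine the query complexity, up to constant factors, for every bound $W$ on the multiplicity of an example and every mistake budget between $C\log T$ and $T/C$. For $O(\log T)$ mistakes, randomized learners need $\Theta(\log T)$ calls whatever $W$ is. Deterministic learners need $\Theta(\log^2T)$ calls without repetition, $\Theta(\log^2T/\log\log T)$ calls with multiplicities $(\log T)^{\Theta(1)}$, and $\Theta((\log T/\log\log T)^2)$ calls with arbitrary real weights. So the gap for exact ERM is quadratic, and weights reduce it by a factor of order exactly $(\log\log T)^2$. The lower bounds hold for the public rule that returns the shortest minimizing prefix, and the upper bounds hold for every way of breaking ties. The main step is an adversary that maintains a margin for each past answer and periodically restores these margins.
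\end{abstract}

\section{Introduction}
\label{sec:intro}

A learner that reaches its concept class through empirical risk minimization (ERM) must decide what data to submit. Some models allow only a set of labeled examples. Others allow repeated examples, or real weights. The choice is usually treated as a matter of convenience. When the number of calls is the resource, it can change the complexity.

Attias, Hanneke and Ramaswami \cite{AHR25} (henceforth AHR25) studied transductive online learning of thresholds on an unknown total order of $T$ instances. They obtained $O(\log T)$ mistakes from $O(T)$ calls deterministically, and from $O(\log T)$ expected calls with randomization. Li \cite{Li26} proved both orders optimal for a \emph{consistency-type} oracle, which returns the shortest prefix that fits the sample and returns $\bot$ if none does. Li's deterministic adversary relies on $\bot$: a query with both labels on unplaced points is dismissed by placing a single point.

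An \emph{exact} ERM oracle must return a best-fitting prefix on every sample. Each answer then gives an inequality about every prefix of the hidden order, and multiplicities determine the coefficients of that inequality. This suggests the following question.
\begin{quote}
How many calls does a deterministic learner save by repeating examples, and can repetition make it as efficient as a randomized learner?
\end{quote}
The results of \cite{AHR25,Li26} give the deterministic upper bound $O(T)$ at this interface, and their lower bounds for thresholds do not apply to it.

\paragraph{A quadratic separation for exact ERM.}
When samples are sets, which is the ``agnostic ERM'' oracle of AHR25, we prove that a deterministic learner with $O(\log T)$ mistakes needs $\Omega(\log^2T)$ calls, and that this is the right order. The lower bound persists if $T^{0.99}$ mistakes are allowed. More generally, $m$ mistakes cost $\Theta(\log^2(T/m))$ calls deterministically and $\Theta(\log(T/m))$ calls with randomization.

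\paragraph{Repetition helps in two stages.}
Suppose that an example may occur up to $W$ times. As $W$ grows from $1$ to $\log T$, the deterministic complexity falls by a factor of order $\log\log T$. A second factor of the same order is gained much more slowly, and requires $W\ge 2^{(\log T)^{\Omega(1)}}$. After that nothing more is gained, even with real weights. Randomized learners gain only a constant factor from weights.

\paragraph{Contributions.}
Write $\ell=\log(T/m)$, where $m$ is the mistake budget.
\begin{enumerate}[leftmargin=2em]
\item \textbf{Deterministic lower bounds (Theorem~\ref{thm:det}(a)).} For every $W$ we prove a lower bound under a tie-breaking rule fixed before the learner. It is $\Omega(\ell^2)$ for $W=1$ and $\Omega(\ell^2/\log^2\ell)$ for real weights.
\item \textbf{A matching learner (Theorem~\ref{thm:det}(b)).} One algorithm, with two parameters set according to $W$ and $\ell$, attains all these bounds against arbitrary tie-breaking.
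\item \textbf{The randomized tradeoff (Theorem~\ref{thm:rand}).} The randomized complexity is $\Theta(\ell)$. The lower bound holds for any oracle that returns one concept per call and does not see the target. This extends Li's randomized lower bound, in order of magnitude, from one oracle to all such oracles.
\end{enumerate}

\paragraph{Techniques.}
The deterministic adversary keeps a block of unplaced points, as in \cite{Li26}. Here the block cannot be permuted freely, because a bad permutation would create a better minimizer for an earlier query. We therefore give each answer a margin, measured in a combination of the $1$-norm and the $\infty$-norm of its query. The margins decay geometrically with the number of calls, and a reset restores them at the price of shrinking the block. The lower bound is the number of calls between resets times the number of affordable resets. The two stages in the dependence on $W$ come from these two factors.

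The learner uses the earliest-arriving points of an interval as a sample of that interval, and repeatedly thins this sample. The oracle measures the error of each thinning. A large error comes with a cut that discards many points, so errors can be charged to progress.

\paragraph{Organization.}
The model is in Section~\ref{sec:model} and the theorems are in Section~\ref{sec:results}. Sections~\ref{sec:lower}--\ref{sec:rand} outline the arguments, and Section~\ref{sec:open} gives open problems. Appendices~\ref{app:lower}--\ref{app:rand} contain the full proofs. The only outside result they use is Hoeffding's inequality \cite{Hoe63}.

\subsection{Related work}

\emph{Transductive learning with oracles.} Mistake bounds go back to Littlestone \cite{Lit88}, and the transductive protocol to Ben-David, Kushilevitz and Mansour \cite{BKM97}; see also \cite{HMS23}. Kakade and Kalai \cite{KK05} reduced transductive online learning to batch learning. The closest work is \cite{Li26}. We take from it the three-block state, the pinning of single points, and the replay that turns an adaptive construction into a fixed instance. Our randomized upper bound is the random-pair method of AHR25, stopped early.

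\emph{Weighted ERM.} Wu \cite{Wu26} shows that polynomially many real-weighted ERM calls cannot match the halving bound on general finite classes, even with randomization. His oracle returns the lexicographically smallest maximizer, which on a chain of prefixes is our minimal-prefix rule. His hard classes have superpolynomial size. Ours have $T+1$ concepts, and our comparison is between deterministic and randomized learners.

\emph{Discrepancy and sampling.} Repeated halving along low-discrepancy colorings is the standard construction of $\varepsilon$-approximations \cite{MWW93,CM96}. Thinned samples with controlled rank error appear in the selection algorithm of Munro and Paterson \cite{MP80}. Our learner builds on both ideas, but it can neither list the ranges nor afford to sort. Lemma~\ref{lem:order} is a routine use of randomized rounding \cite{RT87}, and the reset is inspired by region growing \cite{LR99}.

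\section{Model and conventions}
\label{sec:model}

Logarithms are to base $2$. The learner is given a sequence $x_1,\dots,x_T$ of distinct instances, whose set is $X$. A total order on $X$ and a target are fixed and hidden. The concepts are the prefixes of the order, and the target is one of them. In round $t$ the learner predicts whether $x_t$ belongs to the target and then sees the label. It may call the oracle at any time. The words \emph{prefix}, \emph{suffix} and \emph{interval} refer to the hidden order, while \emph{earliest} refers to arrival time.

\paragraph{The empty prefix.} We count $\varnothing$ as a concept, which is convention~E of \cite{Li26}. The results also hold without it. In that case one call with all labels negative reveals the minimum, and fixing the minimum leaves our problem on $T-1$ points.

\paragraph{Oracles.} For a sample with repetitions, let $w(x)$ be the number of copies of $(x,1)$ minus the number of copies of $(x,0)$. Write $w(P)=\sum_{x\in P}w(x)$. The empirical error of a prefix $P$ is a constant minus $w(P)$. So a \emph{query} is a function $w$ on $X$, and an exact ERM oracle returns a prefix maximizing $w(P)$, as a subset of $X$.

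At \emph{multiplicity} $W\in\{1,2,\dots\}$ the values of $w$ must be integers in $[-W,W]$. At $W=\infty$ they are arbitrary reals. The case $W=1$ is the agnostic ERM oracle of AHR25 (Definition~2.1). The \emph{minimal-prefix rule} $\Omin$ returns the shortest maximizer. On realizable samples it agrees with the rule of the same name in \cite{Li26}.

\paragraph{Complexities.} Let $\Qdet_W(T,m)$ be the least worst-case number of calls of a deterministic learner that always makes at most $m$ mistakes. The worst case ranges over orders, targets and tie-breaking rules. Define $\Qrand_W(T,m)$ in the same way for randomized learners, with calls and mistakes both measured in expectation on the worst fixed instance.

\section{Main results}
\label{sec:results}

Throughout, $T\ge2$ and $C_0\log T\le m\le T/C_0$, where $C_0$ is a sufficiently large absolute constant. Put
\[
\ell=\log\frac Tm,\qquad
\kappa=\log\bigl(2\min\{W,\ell\}\bigr),\qquad
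\eta=\max\Bigl\{1,\ \frac{\min\{\log W,\ell\}}{\log\ell}\Bigr\}.
\]

\begin{theorem}[Deterministic complexity]
\label{thm:det}
For every $W\in\{1,2,\dots\}\cup\{\infty\}$, with absolute implied constants,
\[
\Qdet_W(T,m)=\Theta\!\left(\frac{\ell^2}{\kappa\,\log(2\eta)}\right).
\]
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item The lower bound holds when the oracle is $\Omin$ and the learner knows this.
\item The upper bound holds however ties are broken, even adaptively.
\end{enumerate}
\end{theorem}

Thus the complexity has order $\ell^2/\log(2W)$ for $W\le\ell$, order $\ell^2/(\log\ell\cdot\log(2\log_\ell W))$ for $\ell\le W\le2^\ell$, and order $\ell^2/\log^2\ell$ beyond that.

\begin{theorem}[Randomized complexity]
\label{thm:rand}
For every $W$, $\Qrand_W(T,m)=\Theta(\ell)$. The lower bound holds for any query language and any oracle whose answer is a prefix or $\bot$ and is determined by the order, the queries so far, and randomness independent of the instance.
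\end{theorem}

\begin{corollary}
\label{cor:main}
Fix $c,\delta>0$ and let $C_0\log T\le m\le T^{1-\delta}$. As $T\to\infty$, the query complexities are those of Table~\ref{tab:main}. Multiplicity $W=W(T)$ gives deterministic learners the same order of calls as real weights if and only if $\log W\ge(\log T)^{\Omega(1)}$.
\end{corollary}

The corollary follows by substituting $\ell=\Theta(\log T)$.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Oracle & Deterministic & Randomized\\
\midrule
Consistency-type ERM \cite{AHR25,Li26} & $\Theta(T)$ & $\Theta(\log T)$\\
Exact ERM, no repetition & $\Theta(\log^2T)$ & $\Theta(\log T)$\\
Exact ERM, $W=\lceil(\log T)^c\rceil$ & $\Theta(\log^2T/\log\log T)$ & $\Theta(\log T)$\\
Exact ERM, $W\ge2^{(\log T)^c}$ or real weights & $\Theta(\log^2T/(\log\log T)^2)$ & $\Theta(\log T)$\\
\bottomrule
\end{tabular}
\caption{Calls needed for $m$ mistakes, where $C_0\log T\le m\le T^{1-\delta}$. Every entry holds both for the minimal-prefix rule and for worst-case tie-breaking.}
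\label{tab:main}
\end{table}

Theorem~\ref{thm:det}(a) needs some assumption on ties. Li's feasible-median rule permits $O(\log T)$ deterministic calls \cite[Theorem~3.4]{Li26}, and it extends to an exact ERM rule. By Theorem~\ref{thm:rand}, no rule gives a better order than that one.

\section{The deterministic lower bound}
\label{sec:lower}

\paragraph{Margins.} The adversary has placed a list $L$ at the left end of the order and a list $R$ at the right end. The block $F$ between them is unplaced. A prediction on a point of $F$ is made wrong by moving that point to $L$ or $R$. Every answer is a prefix that does not split $F$. Its \emph{margin} is the amount by which its weight exceeds the larger of $w(L)$ and $w(L\cup F)$. The invariant is that every answer is either valid for all orders of $F$ or has margin at least
\[
\gamma\|w\|_1+s\|w\|_\infty,
\]
with norms taken on $F$. The first term allows the density of any set of points along the order to be biased by $\gamma$. The second allows about $s$ points to be placed arbitrarily.

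\paragraph{One call (Lemmas~\ref{lem:valley}--\ref{lem:call}).} Two moves create a margin for a new query. A \emph{bump} places a small fraction of $F$ at each end, with positive points ahead of negative ones. Each completed bump is an unbiased sample of $F$, so the old margins recover and $\gamma$ does not decay. A \emph{valley} moves the most negative points left and the most positive points right. The two moves shrink $F$ by a factor $1-O(\gamma)$ and divide $s$ by $2^{O(\kappa)}$. The adversary can therefore answer $q=\Theta(\ell/\kappa)$ calls in a row. We take $\gamma=1/q$.

\paragraph{The reset (Lemma~\ref{lem:reset}).} Keeping a random $\gamma$-fraction of $F$ makes all earlier answers permanently valid. This is optimal for real weights, but it loses a factor $\log\ell$ in the bound when $W=1$. For bounded weights we remove only the supports of the queries with small margins. This could bias other queries, so the probability of keeping a point rises gradually along a sequence of growing neighborhoods of those supports. A fraction $\Omega(1/\eta)$ of $F$ survives. In either case $\Omega(\ell/\log(2\eta))$ resets are affordable.

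\section{The matching learner}
\label{sec:upper}

\paragraph{Errors are paid for by cuts (Lemma~\ref{lem:compare}).} Let $A$ be a sample of a known interval. Label the earlier half of $A$ positive and the later half negative. Two calls find the prefix on which the halves differ most. If the difference is $\Delta$, then both sides of this prefix contain at least $\Delta$ points of $A$, and the learner discards the smaller side. The best of $O(h)$ such attempts has error at most $1/h$ times the number of points discarded. The error of a whole chain of thinnings is then $O(1/h)$ times the initial size, however long the chain is.

\paragraph{What weights add (Lemma~\ref{lem:link}).} Weights let the learner compare a small sample directly with a much larger one. It can then thin by a factor $K$ with $O(1)$ amortized calls, which saves a factor $\log K$. It can also compare $O(h)$ successive samples with the same reference and keep the most accurate. The resulting sample remains useful while the interval shrinks by a factor $\Omega(h)$, which saves a factor $\log h$. These comparisons require multiplicity $K^{O(h)}$, which is why the second saving is so much more expensive than the first.

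\paragraph{Mistakes.} The learner spends two mistakes at suitable times to check that the target lies in the interval being refined. Its samples always consist of the earliest points. Once a sample is small enough, the learner can afford to wait for all its labels (Lemma~\ref{lem:pay}). This gives the dependence on $\log(T/m)$.

\section{The randomized tradeoff}
\label{sec:rand}

We arrange blocks of instances along a binary tree and present them level by level. The points of each block are randomly divided between the left and right of its subtree, as in the nested construction of \cite{Li26}. The target is a uniform leaf. The difference from that construction is that our order is independent of the target. A returned prefix therefore follows the target's path for only $O(1)$ further levels in expectation, whatever was asked. If no answer cuts the subtree of a node on that path, a counting argument shows that the learner errs on a constant fraction of the node's block.

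\section{Discussion and open problems}
\label{sec:open}

For thresholds on an unknown order, both randomness and repetition reduce the number of exact ERM calls, and repetition cannot substitute for randomness. Our constants are large and have not been optimized. Three questions remain.
\begin{itemize}
\item \textbf{Exactly optimal mistakes.} How many calls does a deterministic learner need for exactly $\lfloor\log(T+1)\rfloor$ mistakes? Our lower bound applies, but our learner loses a constant factor in mistakes.
\item \textbf{Short samples.} Our queries may involve all $T$ points. What is the complexity when each involves at most $k$?
\item \textbf{Other classes.} How large can the advantage of weighted over unweighted calls be for classes of bounded VC dimension?
\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:det}(a)}
\label{app:lower}

\subsection*{1. Parameters}

We may assume $m\ge T^{3/4}$. Indeed, raising $m$ to this value only helps the learner, and it changes each of $\ell$, $\kappa$ and $\log(2\eta)$ by at most a constant factor. By the choice of $C_0$, both $\ell$ and $T$ exceed any absolute constant we need. Set
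\[
q=\Bigl\lfloor\frac{\ell}{20\kappa}\Bigr\rfloor,\qquad \gamma=\frac1q,\qquad \rho=2^{-4\kappa},\qquad s_0=m2^{\ell/4},\qquad E=T^{2/3}.
\]
Then
\begin{equation}\label{eq:params}
q\ge100,\qquad \rho^qs_0\ge m2^{\ell/20}\ge8m,\qquad E\ell\le m.
\end{equation}
The construction will answer at most $\ell^2$ calls, and its unplaced block will always satisfy
\begin{equation}\label{eq:size}
|F|\ge T2^{-\ell/2}=s_02^{\ell/4}.
\end{equation}
We assume both facts in the lemmas and verify them in \S5.

\subsection*{2. States and margins}

A \emph{state} is a partition of $X$ into an ordered list $L$, a set $F$ and an ordered list $R$. A \emph{completion} inserts some order of $F$ between $L$ and $R$. A \emph{refinement} chooses an order of $F$ and an interval $F'$ of it, appends the points before $F'$ to $L$, and prepends the points after $F'$ to $R$. The order inside $F'$ is forgotten. A \emph{pin} is a refinement that removes one point from $F$.

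A prefix is \emph{visible} if it is contained in $L$ or contains $L\cup F$. Visible prefixes stay visible under refinement. For $f:X\to\mathbb R$, let $\ans(f)$ be the shortest visible prefix whose weight is maximal among visible prefixes. Define the margin of $f$, and the excess of a set $J\subseteq F$, by
\[
g(f)=f(\ans(f))-\max\{f(L),f(L\cup F)\}\ge0,\qquad
\ex_f(J)=f(J)-\max\{0,f(F)\}.
\]
Norms are taken on the current block $F$ unless another block is indicated. We have
\begin{equation}\label{eq:excess}
f(L\cup J)=f(\ans(f))-g(f)+\ex_f(J).
\end{equation}
So a refinement leaves $\ans(f)$ unchanged if all prefixes of the chosen order of $F$ have excess less than $g(f)$. The new margin is then $g(f)$ minus the larger excess of the two prefixes that delimit $F'$. We will often use that $t f(F)\le\max\{0,f(F)\}$ for $t\in[0,1]$.

Call $f$ \emph{closed} if $\Omin$ answers it with $\ans(f)$ in every completion, and \emph{open} otherwise. A closed function stays closed under refinement, with the same answer. If $f$ vanishes on $F$, or if $g(f)>\|f\|_1$, then $f$ is closed.

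A \emph{record} is a query that has been answered. Its \emph{age} $a(f)$ is the number of resets performed since then. There will be at most $q$ records of each age. The state has \emph{level} $s$ if every record $f$ was answered with the current $\ans(f)$ and every open record satisfies
\begin{equation}\label{eq:level}
g(f)\ge2^{a(f)}\gamma\|f\|_1+s\|f\|_\infty.
\end{equation}

Write $\langle\theta,f\rangle=\sum_{x\in F}\theta(x)f(x)$.

\begin{lemma}[Rounding a fractional order]
\label{lem:order}
Let $0=\theta^0\le\theta^1\le\dots\le\theta^k=1$ be functions on $F$, with $k\le5$. Let $\mathcal W$ be a family of at most $T$ real functions on $F$. There is an order of $F$, with prefixes $\varnothing=J_0\subseteq\dots\subseteq J_k=F$, such that for every $f\in\mathcal W$, every $i$ and every prefix $J$,
\[
|f(J_i)-\langle\theta^i,f\rangle|\le E\|f\|_\infty,\qquad
f(J)\le\max_j\langle\theta^j,f\rangle+E\|f\|_\infty.
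\]
\end{lemma}

\begin{proof}
Interpolate linearly to define $\theta^t$ for $t\in[0,k]$. Draw independent $\xi_x\in[0,k]$ with $\Pr(\xi_x\le t)=\theta^t(x)$. These values are almost surely distinct and positive. Order $F$ by them, and put $J_t=\{x:\xi_x\le t\}$. For fixed $f$ and $t$, Hoeffding's inequality gives
\[
\Pr\bigl(|f(J_t)-\langle\theta^t,f\rangle|>E\|f\|_\infty/4\bigr)\le2\exp(-T^{1/3}/8).
\]
By a union bound, some outcome avoids these events for all $f\in\mathcal W\cup\{1\}$ and all multiples $t$ of $1/T$. Consecutive sets $J_t$ on this grid then differ by at most $1+E/2$ points, and every prefix lies between two consecutive ones. Since $E/4+1+E/2\le E$, both claims follow.
\end{proof}

In every application, $\mathcal W$ consists of the records, the current query, their absolute values, and the constant $1$.

\subsection*{3. Answering a call}

In the next two lemmas, $F'$ and $g'$ are the block and the margin after the refinement.

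\begin{lemma}[Pins and valleys]
\label{lem:valley}
A pin turns level $s>1$ into level $s-1$. Given $w$ and an integer $b\ge1$, pin the $b$ most negative points of $F$ to the left and the $b$ most positive to the right, taking all points of a sign if there are fewer than $b$. Then:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item if $w$ is integer-valued and does not vanish on $F'$, then $g'(w)\ge g(w)+b$;
\item for any $w$, $g'(w)+2\gamma|w(F')|\ge2\gamma b\|w\|_{\infty,F'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
A pin creates one new visible prefix, which differs from $L$ or from $L\cup F$ by one point. Its excess for a record $f$ is at most $\|f\|_\infty$. This proves the first claim.

Let $-\nu$ and $p$ be the total weights pinned to the left and right, and let $u=w(F')$. Measure weights relative to the new left list. The ends of $F'$ have weights $0$ and $u$, and the ends of $F$ have weights $\nu$ and $u+p$. The largest visible weight does not decrease, so
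\[
g'(w)-g(w)\ge
\begin{cases}
\max\{p,\ \nu-|u|\},&u\ge0,\\
\max\{\nu,\ p-|u|\},&u\le0.
\end{cases}
\]
For (i), if $u\ge0$ then $F'$ contains a positive point, so $p\ge b$. If $u\le0$ then likewise $\nu\ge b$. For (ii), bound each maximum below by the average with coefficients $1-2\gamma$ and $2\gamma$. This gives $g'(w)+2\gamma|u|\ge2\gamma(p+\nu)$. Finally, $p+\nu\ge b\|w\|_{\infty,F'}$ by the choice of the pinned points.
\end{proof}

\begin{lemma}[Bumps]
\label{lem:bump}
Suppose that the state has level $s>E$, and let $w$ be any query. Some refinement has level $s-E$ and satisfies $|F'|\ge(1-4\gamma)|F|-2E$ and
\begin{align}
g'(w)&\ge\gamma\|w\|_{1,F}-2E\|w\|_{\infty,F},\label{eq:b1}\\
g'(w)&\ge g(w)+2\gamma|w(F)|-E\|w\|_{\infty,F},\label{eq:b2}\\
\|w\|_{1,F'}&\le(1-4\gamma)\|w\|_{1,F}+2E\|w\|_{\infty,F}.\label{eq:b3}
\end{align}
\end{lemma}

\begin{proof}
Let $\sigma=\operatorname{sign}w$. Apply Lemma~\ref{lem:order} with $k=5$ and
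\[
\theta^1=\gamma+\gamma\sigma,\qquad\theta^2=2\gamma,\qquad\theta^3=1-2\gamma,\qquad\theta^4=1-\gamma+\gamma\sigma,
\]
and take $F'=J_3\setminus J_2$. The size bound and \eqref{eq:b3} follow at once.

Each $\theta^i$ is pointwise within $\gamma$ of a constant in $[0,1]$. Hence, for an open record $f$, every prefix has excess at most $\gamma\|f\|_1+E\|f\|_\infty<g(f)$. Since $\theta^2$ and $\theta^3$ are constants, $J_2$ and $J_3$ have excess at most $E\|f\|_\infty$. By \eqref{eq:excess}, the new state has level $s-E$.

For $w$ itself, with $u=w(F)$, Lemma~\ref{lem:order} gives
\begin{align*}
\max\{\ex_w(J_2),\ex_w(J_3)\}&\le-2\gamma|u|+E\|w\|_\infty,\\
\max\{\ex_w(J_1),\ex_w(J_4)\}&\ge-\gamma|u|+\gamma\|w\|_1-E\|w\|_\infty.
\end{align*}
The first line gives \eqref{eq:b2}. The prefixes $L\cup J_1$ and $L\cup J_4$ become visible, so subtracting the first line from the second gives \eqref{eq:b1}.
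\end{proof}

\begin{lemma}[One call]
\label{lem:call}
Let $8m/\rho\le s\le s_0$, and suppose that the state has level $s-m-1$. Any query $w$ of multiplicity $W$ can be answered, after refinement, so that the state has level $\rho s$. The block loses at most $4\gamma|F|+2E+s/2$ points.
\end{lemma}

\begin{proof}
Put $b=\lfloor s/4\rfloor$. Perform one valley and one bump, in the order given below, and then answer $\ans(w)$. The size bound follows from the two lemmas. Since $\rho\le1/16$, we have $s\ge128m$, and the old records retain level $s-m-1-2b-E\ge s/4\ge\rho s$. It remains to check \eqref{eq:level} for $w$, which has age $0$. Let $F''$ be the final block.

\emph{Case $W\le\ell$: bump, then valley.} If $w$ vanishes on $F''$, it is closed. Otherwise, by \eqref{eq:b1}, Lemma~\ref{lem:valley}(i) and $EW\le m$, its margin is at least
\[
\gamma\|w\|_{1,F''}+b-2EW\ \ge\ \gamma\|w\|_{1,F''}+s/8.
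\]
This suffices, because $\rho=(2W)^{-4}$ gives $\rho s\|w\|_{\infty,F''}\le s/16$.

\emph{Case $W>\ell$: valley, then bump.} Let $F'$ be the block after the valley, and put $\lambda=\|w\|_{\infty,F'}$. By \eqref{eq:b1}, the final margin is at least $\gamma\|w\|_{1,F'}-2E\lambda$. By \eqref{eq:b2} and Lemma~\ref{lem:valley}(ii), it is also at least $(2\gamma b-E)\lambda$. Average these bounds with coefficients $1-4\gamma$ and $4\gamma$, and use \eqref{eq:b3}. The margin is at least
\[
\gamma\|w\|_{1,F''}+(8\gamma^2b-3E)\lambda.
\]
Here $\rho=(2\ell)^{-4}$, so $8\gamma^2b\ge s/\ell^2\ge2\rho s$. Also $3E\le\rho s$. This proves \eqref{eq:level} at level $\rho s$.
\end{proof}

\subsection*{4. The reset}

\begin{lemma}[Reset]
\label{lem:reset}
A state of level $8m$ has a refinement with $|F'|\ge|F|/(200\eta^2)$ that has level $s_0$ after all ages are increased by one.
\end{lemma}

\begin{proof}
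Put $\omega=\log(2W)$. In both cases below we apply Lemma~\ref{lem:order} with $k=2$ and take $F'=J_1$. Only open records need attention. Unmarked norms, margins and ages refer to the state before the reset.

\emph{Case $\omega\ge\ell/100$, including $W=\infty$.} Take $\theta^1=\gamma$. For a record $f$, all excesses are at most $E\|f\|_\infty$. Its answer is unchanged, and
\[
g'(f)\ge\gamma\|f\|_1+(8m-E)\|f\|_\infty>\gamma\|f\|_1+E\|f\|_\infty\ge\|f\|_{1,F'}.
\]
Thus all records become closed. In this case $\eta\ge\sqrt\ell$, so $|F'|\ge\gamma|F|-E\ge|F|/\ell\ge|F|/\eta^2$.

\emph{Case $\omega<\ell/100$.} Put $H=\lfloor\ell/(100\omega)\rfloor\ge1$. Since $\kappa\le\omega\le W$ and $\omega/\kappa\le\eta$,
\begin{equation}\label{eq:H}
1\le q/H\le10\omega/\kappa\le10\min\{\eta,W\}.
\end{equation}
Let $S_f$ be the support of $f$ in $F$. The weights are integers, so $|S_f|\le\|f\|_1$. Also $\sum_f2^{-a(f)}\le2q$, the sum being over all records.

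\emph{Step 1: grow a set around the small margins.} Call an open record \emph{light} if $g(f)<4s_0\|f\|_\infty$, and \emph{heavy} otherwise. Let $B_0$ be the union of the supports of the light records. By \eqref{eq:level}, a light record has $|S_f|\le4qWs_02^{-a(f)}$. Hence
\[
|B_0|\le8q^2Ws_0\le\ell^22^{\ell/100}s_0.
\]
Define $B_1,\dots,B_H$ inductively. A heavy record $f$ \emph{fires} at the first time $t\in\{0,\dots,H-1\}$, if any, at which
\[
\sum_{i\le t}|f|(B_i)\ge2^{a(f)}\|f\|_1.
\]
Let $B_{t+1}$ be the union of $B_t$ and the supports of the records that fire at time $t$.

Put $V_t=\sum_{i\le t}|B_i|$, and let $\mu_t$ be the sum of $2^{-a(f)}$ over the records that fire at time $t$. Each such record has $|S_f|\le2^{-a(f)}WV_t$. Therefore $V_{t+1}\le(2+W\mu_t)V_t$. As $\sum_t\mu_t\le2q$, the AM--GM inequality and \eqref{eq:H} give
\[
|B_H|\le|B_0|\,(2+2Wq/H)^H\le|B_0|\,(2W)^{5H}\le|B_0|\,2^{\ell/20}\le|F|/2.
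\]
The last step uses \eqref{eq:size}.

\emph{Step 2: choose the retention probabilities.} Define
\[
\varphi(x)=\frac1H\,\bigl|\{0\le t<H:x\notin B_t\}\bigr|,\qquad \theta^1=\frac{H}{8q}\,\varphi\le\frac18.
\]
Then $\varphi=0$ on $B_0$ and $\varphi=1$ outside $B_H$. Hence $|F'|\ge|F|/(160\eta)-E\ge|F|/(200\eta)$.

\emph{Step 3: light records.} For a light record $f$, the function $\theta^1$ vanishes on $S_f$. So all excesses, and also $\|f\|_{1,F'}$, are at most $E\|f\|_\infty$. The answer is unchanged and the new margin is at least $(8m-E)\|f\|_\infty$. Thus $f$ becomes closed.

\emph{Step 4: heavy records.} Let $f$ be heavy, with age $a$. Let $t_f$ be its firing time, or $H-1$ if it never fires, and put $c=(t_f+1)/H$. For $t_f<t<H$ we have $S_f\subseteq B_t$. So for $x\in S_f$,
\[
c-\varphi(x)=\frac1H\,\bigl|\{0\le t\le t_f:x\in B_t\}\bigr|.
\]
The firing condition fails before time $t_f$, and $|f|(B_{t_f})\le\|f\|_1$. Therefore
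\[
\sum_{x\in F}|f(x)|\,|\varphi(x)-c|=\frac1H\sum_{t\le t_f}|f|(B_t)\le\frac{2^{a+1}}H\|f\|_1.
\]
Comparing $\theta^1$ with the constant $Hc/(8q)$ shows that every prefix has excess at most
\[
\tfrac14\,2^a\gamma\|f\|_1+E\|f\|_\infty\le g(f)/2.
\]
So the answer is unchanged and $g'(f)\ge g(f)/2$.

Since $f$ is open, $g(f)\le\|f\|_1$, and hence $2^a\gamma\le1$. Also $\|f\|_{1,F'}\le\|f\|_1/8+E\|f\|_\infty$. Consequently
\[
2^{a+1}\gamma\|f\|_{1,F'}+s_0\|f\|_{\infty,F'}
\le\tfrac14\bigl(2^a\gamma\|f\|_1+8E\|f\|_\infty\bigr)+\tfrac14g(f)\le\tfrac12g(f)\le g'(f).
\]
This is \eqref{eq:level} at level $s_0$ and age $a+1$.
\end{proof}

\subsection*{5. The construction and its replay}

Fix a deterministic learner, and put $p^\star=\lfloor\ell/(32\log(2\eta))\rfloor$. Start with $F=X$ and no records. Simulate the learner as follows.
\begin{itemize}
\item An arriving point of $L$ gets label $1$, and an arriving point of $R$ gets label $0$. An arriving point of $F$ gets the label opposite to the prediction. It is pinned left if that label is $1$, and right otherwise.
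\item Calls are grouped into phases of $q$. The $j$th call of a phase is answered by Lemma~\ref{lem:call} with $s=\rho^{j-1}s_0$. Lemma~\ref{lem:reset} is applied immediately after the $q$th call.
\end{itemize}
Stop as soon as there have been more than $m$ mistakes or $qp^\star$ calls. Note that $qp^\star\le\ell^2$.

Predictions cause at most $m+1$ pins in total. By \eqref{eq:params} and induction, the level hypotheses of the lemmas therefore hold. While \eqref{eq:size} holds, a call and the predictions preceding it remove at most $4\gamma|F|+s_0\le5\gamma|F|$ points. A phase with its reset thus multiplies $|F|$ by at least
\[
\frac{(1-5/q)^q}{200\eta^2}\ge\frac1{256\cdot200\,\eta^2}\ge(2\eta)^{-16}.
\]
By the choice of $p^\star$, \eqref{eq:size} holds throughout. No point of $F$ has arrived, so the sequence cannot end before the simulation stops.

The final state has level at least $7m-1>E$. Order its block by Lemma~\ref{lem:order} with $k=1$. Every open record $f$ then has all excesses at most $E\|f\|_\infty<g(f)$. So $\Omin$ gives the recorded answer to every record in this completion. Take $L$ as the target, which agrees with all revealed labels.

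On this fixed instance the deterministic learner repeats the simulated transcript. It therefore makes more than $m$ mistakes or at least $qp^\star=\Omega(\ell^2/(\kappa\log(2\eta)))$ calls. \qed

\section{Proof of Theorem~\ref{thm:det}(b)}
\label{app:upper}

\subsection*{1. Known intervals, tests and samples}

A prefix is \emph{known} if it is $\varnothing$, $X$, or a past answer. A \emph{known interval} is a difference of two nested known prefixes. If $w$ vanishes outside a known interval $F$, any answer meets $F$ in a maximum-weight prefix of $F$. This splits $F$ into two known intervals. Querying $-w$ similarly gives a maximum-weight suffix.

The target \emph{lies in} a known interval $U=P'\setminus P$ if it contains $P$ and is contained in $P'$. All labels outside $U$ are then known. To \emph{test} a known prefix, predict with it until a mistake occurs. The mistake shows whether the target is longer or shorter. If $U$ is divided into three consecutive known intervals, two tests find one in which the target lies. Whenever the sequence ends, the learner simply stops.

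An \emph{initial sample} of $F$ is a set $A=F\cap\{x_1,\dots,x_t\}$ for some $t\ge0$. With a weight $\lambda>0$, it has \emph{error} $e$ if
\begin{equation}\label{eq:error}
\bigl|\lambda|A\cap I|-|I|\bigr|\le e\qquad\text{for every interval }I\subseteq F.
\end{equation}
Both properties survive restriction to a subinterval. If $A\ne\varnothing$, taking $I$ to be one point of $A$ gives $\lambda\le e+1$. We write $A/r$ for the earliest $\lfloor|A|/r\rfloor$ points of $A$.

\subsection*{2. Thinning a sample}

\begin{lemma}[Comparison]
\label{lem:compare}
Let $A$ be a subset of a known interval $G$, let $2\le r\le|A|$ be an integer, and put $B=A/r$. Suppose that
\begin{equation}\label{eq:dom}
r|B\cap J|\le8|A\cap J|\qquad\text{for every prefix and every suffix $J$ of }G.
\end{equation}
Two calls of multiplicity $r-1$ find a known interval $G'\subseteq G$ such that $1\le|A\setminus G'|\le|A|/2$ and
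\[
\bigl|r|B\cap I|-|A\cap I|\bigr|\le32|A\setminus G'|\qquad\text{for every interval }I\subseteq G.
\]
For $r=2$, condition \eqref{eq:dom} always holds.
\end{lemma}

\begin{proof}
Let $A^\circ$ be the earliest $r|B|$ points of $A$, and put $v=r\one_B-\one_{A^\circ}$. Then $v(G)=0$. By \eqref{eq:dom}, $|v(J)|\le8|A\cap J|$ for all prefixes and suffixes $J$. Query $v$ and $-v$ to find a prefix $J$ of $G$ that maximizes $|v(J)|$, and let $\Delta$ be the maximum. Both $J$ and $G\setminus J$ contain at least $\Delta/8$ points of $A$. Let $G'$ be the one that contains more of $A$, breaking a tie arbitrarily.

Every interval has $|v(I)|\le2\Delta$. Applied to one point of $B$, this gives $r-1\le2\Delta$, so $\Delta>0$. Since $|A\setminus A^\circ|\le r-1$, the quantity to be bounded is at most $2\Delta+r-1\le4\Delta\le32|A\setminus G'|$.
\end{proof}

Fix integers $h\ge401$ and $K\ge2$. We work in one of two settings:
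\begin{enumerate}[label=(\Roman*),leftmargin=3em]
\item $K=2$, $\Gamma=2$, and $W$ is arbitrary;
\item $\Gamma=K^h$ and $W\ge(4K)^{33h}$.
\end{enumerate}

\begin{lemma}[Link]
\label{lem:link}
Let $A$ be an initial sample of a known interval $F$, with $n=|A|\ge2$. A deterministic procedure finds a known interval $F'\subseteq F$ with $d:=|A\setminus F'|\le7n/8$, using $O(h+Kd/n)$ calls. Either it \emph{aborts}, and then $d\ge n/2$, or it returns an initial sample $B$ of $F'$ and a number $r$ such that $|B|\le n/\Gamma$ and
\[
\bigl|r|B\cap I|-|A\cap I|\bigr|\le d/h\qquad\text{for every interval }I\subseteq F'.
\]
\end{lemma}

\begin{proof}
The procedure is a sequence of trials. Each trial replaces $F$ by a known subinterval, and all samples, including $A$, are restricted to it. We abort as soon as a trial leaves at most $n/2$ points of $A$. Each trial will keep at least a quarter of the current $A$, so $d\le7n/8$.

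\emph{Setting (I).} A trial is an application of Lemma~\ref{lem:compare} with $r=2$. Perform $32h$ trials. One of them discards at most $d/(32h)$ points of $A$. Return its sample, with $r=2$.

\emph{Setting (II).} If $n<64K$, repeat the trial of setting (I) until the procedure aborts. Every trial discards a point, so this takes $O(K)$ calls.

Otherwise put $\tau=n/(64K)\ge1$. Maintain an initial sample $B\subseteq A$ and an integer $r$ with
\begin{equation}\label{eq:working}
\bigl|r|B\cap I|-|A\cap I|\bigr|\le\tau\qquad\text{for every interval }I\subseteq F.
\end{equation}
Initially $B=A$ and $r=1$. At the start of a trial $|A|>n/2$. So \eqref{eq:working} gives $r|B|\ge|A|/2$ and $r\le\tau+1\le2\tau$, whence $4Kr\le n/8$. Put $C=A/(Kr)$. Both $B$ and $C$ consist of earliest points of $A$, and $|C|\le|B|$. Thus $C\subseteq B$. Moreover
\begin{equation}\label{eq:C}
r|C|\ge|A|/(2K)\ge16\tau.
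\end{equation}

The trial first trims the interval. Let $w=Kr\one_C-2\cdot\one_A$. With two calls, find a maximum-weight prefix $P$ of $F$ and a maximum-weight suffix $S$ of $F\setminus P$. Put $G=F\setminus(P\cup S)$. Since $w(P)\ge0$ and $w(S)\ge0$, we have $2|A\setminus G|\le Kr|C|\le|A|$. So $G$ keeps at least half of $A$. By maximality, every prefix and every suffix $J$ of $G$ has $w(J)\le0$, that is,
\begin{equation}\label{eq:trim}
Kr|C\cap J|\le2|A\cap J|.
\end{equation}
If $|A\setminus G|>\tau$, the trial ends with $F$ replaced by $G$.

Otherwise, apply \eqref{eq:working} to $P$ and to $S$. This gives $r|C\setminus G|\le3\tau$, so \eqref{eq:C} yields $|C\cap G|\ge|C|/2\ge|A|/(4Kr)$. Put $r'=4Kr$ and $B'=(A\cap G)/r'$. Then $B'\subseteq C\cap G$, since both consist of earliest points of $A\cap G$. By \eqref{eq:trim}, condition \eqref{eq:dom} holds for $A\cap G$ and $r'$. Also $r'\le n/8\le|A\cap G|$. Apply Lemma~\ref{lem:compare}, and replace $F$ by the resulting interval.

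Call a trial \emph{successful} if it discards at most $\tau/32$ points of $A$ in total. A successful trial reaches the comparison, and by Lemma~\ref{lem:compare} its pair $(B',r')$ satisfies \eqref{eq:working}. We then replace $(B,r)$ by $(B',r')$. After an unsuccessful trial we keep the old pair.

Stop after $33h$ successes. The $j$th success has ratio $(4K)^j$, so all queries have multiplicity at most $W$. One of the last $32h$ successes discards at most $d/(32h)$ points. Return its sample and its ratio, which is at least $K^h$. There are at most $32d/\tau=O(Kd/n)$ unsuccessful trials, and every trial uses at most four calls.
\end{proof}

\subsection*{3. Waiting for the labels of a sample}

\begin{lemma}[Paying for a sample]
\label{lem:pay}
Let the target lie in a known interval $U$ with $|U|\ge200$. Let $(A,\lambda)$ be an initial sample of $U$ with error at most $|U|/200$. With at most $|A|$ mistakes and three calls of multiplicity $1$, the learner finds a known subinterval of size at most $0.95|U|$ in which the target lies.
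\end{lemma}

\begin{proof}
Predict the known labels outside $U$, and arbitrary labels inside $U$, until all of $A$ has arrived. Since $A$ is initial, this costs at most $|A|$ mistakes. Let $A'$ be the larger label class in $A$. By \eqref{eq:error}, $\lambda|A'|\ge0.49|U|$ and $\lambda\le0.01|U|$. Suppose that $A'$ is positive. The negative case is symmetric, with suffixes in place of prefixes.

Split $A'$ into three parts whose sizes differ by at most one. For each part, query the function that is $-1$ on that part, $+1$ on the rest of $A'$, and $0$ elsewhere. Consider the part that contains the rightmost point $x$ of $A'$. The prefix of $U$ that stops just before $x$ is strictly heavier than every prefix containing $x$. Its weight is at least
\[
|A'|-2\lceil|A'|/3\rceil+1\ge(|A'|-1)/3.
\]
So one of the three calls gives a prefix $P$ of $U$ that omits a point of $A'$ and contains at least $(|A'|-1)/3$ points of $A'$. The learner can recognize such a $P$. It omits a positive point, so the target lies in $U\setminus P$. By \eqref{eq:error}, $|P|\ge0.16|U|-0.005|U|>0.05|U|$.
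\end{proof}

\subsection*{4. The learner}

Assume $h,K\le\sqrt\ell$. Let $a\ge2$ be an integer, chosen below, and put
\[
Z=\frac{h-1}{200}\ge2,\qquad D=\Bigl\lceil\frac{\log(T/a)}{\log\Gamma}\Bigr\rceil,\qquad b=\Bigl\lceil\frac D{\log h}\Bigr\rceil.
\]
The learner maintains a known interval $U$ in which the target lies, starting from $X$. As soon as $|U|\le m/2$, it stops calling the oracle and makes at most $m/2$ further mistakes. Until then $|U|\ge200$.

A \emph{phase} begins with $N=|U|$, the sample $A=U$, the weight $\lambda=1$ and the error bound $e=0$. It ends when $|U|\le N/Z$. Within the phase, a sample is changed only by restriction or by a completed link. A completed link replaces $(A,\lambda,e)$ by $(B,\lambda r,e+\lambda d/h)$. This preserves \eqref{eq:error}. It also satisfies $\lambda r|B|\le\lambda|A|-\lambda d+\lambda d/h$. Consequently every sample of the phase satisfies
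\begin{equation}\label{eq:potential}
\lambda|A|+(h-1)e\le N.
\end{equation}
In particular $e\le N/(h-1)\le|U|/200$ while the phase lasts.

A phase consists of \emph{steps}. If $|A|\le a$, the step applies Lemma~\ref{lem:pay} and restricts the sample to the new interval. Otherwise the step proceeds as follows.
\begin{enumerate}[leftmargin=2em]
\item Set $F=U$ and make a working copy of the sample.
\item Apply Lemma~\ref{lem:link} repeatedly to $F$ and the working sample. Stop when a link aborts, when $|F|\le|U|/2$, or when $b$ links have been completed.
\item Use two tests to locate the target in $F$ or in one of the two other pieces of $U$. If it lies in $F$, continue with $F$ and the working sample. Otherwise continue with that other piece and the restriction of the sample held at the start of the step.
\end{enumerate}

\paragraph{Progress in a step.} Before each link we have $|F|>|U|/2\ge100\max\{1,e\}$. Hence $\lambda|A|\ge0.99|F|$ and $\lambda\le0.02|F|$. So $|A|\ge2$, and Lemma~\ref{lem:link} applies. The link leaves an interval of size at least $\lambda|A|/8-e\ge|F|/10$. If it aborts, that size is at most $\lambda|A|/2+e\le0.52|F|$.

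The final $F$ therefore has at least $|U|/20$ points, and each of the two other pieces has at most $0.95|U|$. So every step either multiplies $|U|$ by at most $0.95$, or starts with $|A|>a$ and divides $|A|$ by at least $\Gamma^b$. The sample never grows within a phase. A phase thus has $O(\log Z)+\lceil D/b\rceil=O(\log h)$ steps.

\paragraph{Mistakes.} There are at most $\lceil(\ell+1)/\log Z\rceil=O(\ell/\log h)$ phases. Hence there are at most $c_1\ell$ steps, where $c_1$ is an absolute constant that does not depend on $a$. Choose $a=\lfloor m/(2c_1\ell)\rfloor$. This is at least $2$ because $m\ge C_0\log T$. Each step costs at most $a$ mistakes, so the total is at most $m/2+m/2=m$. Note also that $\log(T/a)=O(\ell)$.

\paragraph{Calls.} Consider the links of one step. The mass $\lambda|A|$ starts below $1.01|U|$ and exceeds $0.49|U|$ before each link. A completed link lowers it by at least $\lambda d/2$. Hence the ratios $d/n=\lambda d/(\lambda|A|)$ sum to $O(1)$ over the completed links. An aborted link adds at most $1$. By Lemma~\ref{lem:link}, the step makes $O(bh+K)$ calls. The total is
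\begin{equation}\label{eq:total}
O\bigl(\ell(bh+K)\bigr)=O\!\left(\frac{\ell^2h}{\log\Gamma\,\log h}+\ell^{3/2}\right).
\end{equation}

\subsection*{5. Choice of parameters}

The term $\ell^{3/2}$ is always smaller than the claimed bound. In setting (I), with $h=401$, \eqref{eq:total} is $O(\ell^2)$. This proves the theorem for $W<8^{33\cdot401}$.

For larger $W$ we use setting (II), in which \eqref{eq:total} is $O(\ell^2/(\log K\log h))$.
\begin{itemize}
\item If $\eta<33\cdot401$, take $h=401$ and $K=\bigl\lfloor\min\{W^{1/(33h)}/4,\sqrt\ell\}\bigr\rfloor$.
\item Otherwise take $K=\lfloor\sqrt\ell\rfloor$ and $h=\bigl\lfloor\min\{\eta/33,\sqrt\ell\}\bigr\rfloor$. Here $4K\le\ell$ and $\ell^\eta\le W$.
\end{itemize}
In both cases $K\ge2$, $h\ge401$ and $(4K)^{33h}\le W$. Also $\log K=\Theta(\kappa)$ and $\log h=\Theta(\log(2\eta))$, where we use $\eta\le\ell$. \qed

\section{Proof of Theorem~\ref{thm:rand}}
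\label{app:rand}

\subsection*{1. Upper bound}

Let the target lie in a known interval $U$ with $|U|>m/2$. Choose two distinct uniform points $x,x'\in U$, and query $\pm(\one_{\{x\}}-\one_{\{x'\}})$. One of the two answers separates $x$ from $x'$. With probability at least $1/4$, neither point is among the first or last $\lceil|U|/5\rceil$ points of $U$. In that case both sides of the cut have at least $|U|/5$ points. Repeat until such a cut is found, and then test it. After $O(\ell)$ tests we have $|U|\le m/2$. This uses $O(\ell)$ expected calls of multiplicity $1$, and at most $O(\ell)+m/2\le m$ mistakes.

\subsection*{2. The hard distribution}

As in Appendix~\ref{app:lower}, assume $m\ge T^{3/4}$. Put $D=\lfloor\ell\rfloor$ and $k=\lfloor T/2^D\rfloor\ge m/2$. Assign disjoint sets $X_v$ of $k$ instances to the binary strings $v$ of length less than $D$, so that the sets arrive in order of the length of $v$. Unused instances come last, both in time and in the hidden order.

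Give each $x\in X_v$ an independent fair bit $Y_x$. Define ordered lists $I_v$ recursively. If $|v|=D$, the list is empty. Otherwise it is the concatenation
\[
I_v=(x\in X_v:Y_x=1)\cdot I_{v0}\cdot I_{v1}\cdot(x\in X_v:Y_x=0),
\]
with the two outer groups listed by arrival. The hidden order begins with the list of the empty string. The \emph{set} of points in $I_v$ does not depend on $Y$.

Draw $z\in\{0,1\}^D$ uniformly and independently of $Y$. The target ends at the position of the empty list $I_z$. Let $v_j$ consist of the first $j$ bits of $z$. A point $x\in X_{v_j}$ has label $Y_x$. For any other string $v$ of length $j$, the labels on $X_v$ are determined by whether $v$ precedes $v_j$ lexicographically.

\subsection*{3. Lower bound}

Suppose that a learner's number of calls $Q$ satisfies $\mathbb E[Q]\le D/8$ on this distribution. A call belongs to \emph{epoch} $i$ if the next label to be revealed is in some $X_v$ with $|v|=i$. A prefix \emph{splits} $v$ if it contains some but not all points of $I_v$. A prefix splits at most one string of each length. For $0\le j<D$, let $\mathcal G_j$ be the event that no answer in epochs $0,\dots,j$ splits $v_j$.

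\paragraph{Few nodes on the path are split.} The interaction up to and including an answer in epoch $i$ is determined by $Y$, by $v_i$, and by the randomness of the learner and the oracle. The remaining bits of $z$ are independent of these. So, conditionally on this information, the answer splits $v_j$ with probability at most $2^{i-j}$ for each $j\ge i$. Summing over $j$ and over the calls gives
\begin{equation}\label{eq:split}
\sum_{j<D}\Pr(\mathcal G_j^c)\le2\,\mathbb E[Q]\le D/4.
\end{equation}

\paragraph{An unsplit node is costly.} Let $M_j$ be the number of mistakes on $X_{v_j}$. Condition on $z$, on the learner's randomness, and on all bits $Y_x$ outside $X_{v_j}$. The labels outside $X_{v_j}$ are now fixed. The prefixes that do not split $v_j$, together with $\bot$, form a fixed family of at most $T+2$ answers.

Fix a sequence of $D$ answers from this family, and feed it to the learner in place of the oracle. If the learner asks for more answers or its behavior is undefined, predict $0$ from then on. This defines a predictor that depends only on past labels. Its number of mistakes on $X_{v_j}$ has distribution $\operatorname{Bin}(k,1/2)$. By Hoeffding's inequality, that number is at most $k/4$ with probability at most $\exp(-k/8)$.

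On the event $\mathcal G_j\cap\{Q\le D\}$, the real learner agrees with one of these predictors through epoch $j$. A union bound gives
\[
\Pr(\mathcal G_j,\ Q\le D,\ M_j\le k/4)\le(T+2)^D\exp(-k/8)\le1/8,
\]
since $D\le\log T$ and $k\ge T^{3/4}/2$.

\paragraph{Conclusion.} Markov's inequality gives $\Pr(Q>D)\le1/8$. Together with \eqref{eq:split},
\[
\sum_{j<D}\Pr(M_j>k/4)\ge D-\frac D4-\frac D8-\frac D8=\frac D2.
\]
The expected number of mistakes is therefore at least $kD/8>m$. So a learner with at most $D/8$ expected calls on every instance makes more than $m$ expected mistakes on some fixed instance. \qed

\begin{thebibliography}{MWW93}

\bibitem[AHR25]{AHR25} I.~Attias, S.~Hanneke and A.~Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. \emph{NeurIPS}, 2025. arXiv:2506.00135.

\bibitem[BKM97]{BKM97} S.~Ben-David, E.~Kushilevitz and Y.~Mansour. Online learning versus offline learning. \emph{Machine Learning} 29, 1997.

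\bibitem[CM96]{CM96} B.~Chazelle and J.~Matou\v{s}ek. On linear-time deterministic algorithms for optimization problems in fixed dimension. \emph{Journal of Algorithms} 21, 1996.

\bibitem[HMS23]{HMS23} S.~Hanneke, S.~Moran and J.~Shafer. A trichotomy for transductive online learning. \emph{NeurIPS}, 2023.

\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 1963.

\bibitem[KK05]{KK05} S.~Kakade and A.~T. Kalai. From batch to transductive online learning. \emph{NIPS}, 2005.

\bibitem[LR99]{LR99} T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{Journal of the ACM} 46, 1999.

\bibitem[Li26]{Li26} X.~Li. An exponential deterministic--randomized gap in ERM-oracle complexity for thresholds on an unknown order. arXiv:2609.10196, 2026.

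\bibitem[Lit88]{Lit88} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} 2, 1988.

\bibitem[MWW93]{MWW93} J.~Matou\v{s}ek, E.~Welzl and L.~Wernisch. Discrepancy and approximations for bounded VC-dimension. \emph{Combinatorica} 13, 1993.

\bibitem[MP80]{MP80} J.~I. Munro and M.~S. Paterson. Selection and sorting with limited storage. \emph{Theoretical Computer Science} 12, 1980.

\bibitem[RT87]{RT87} P.~Raghavan and C.~D. Thompson. Randomized rounding: a technique for provably good algorithms and algorithmic proofs. \emph{Combinatorica} 7, 1987.

\bibitem[Wu26]{Wu26} C.~Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.

\end{thebibliography}

\end{document}
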